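\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ov}{\mathcal{O}}
\newcommand{\spn}{\operatorname{sp}}

\begin{document}
\title{Capacity Allocation with Preferred Service Completion Times\\ Is PSPACE-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In curbside pickup and similar services, each order comes with a requested completion time. In every period, the provider must either use spare capacity to serve an order early or leave it idle and risk overtime later. \c{C}avdar and I\c{s}{\i}k modeled this problem as a Markov decision process, proved that a threshold policy is optimal for a planning horizon of two periods, and turned to heuristics for longer horizons. We show that the difficulty they met is inherent. When the horizon $K$ is part of the input, finding a long-run average optimal action is PSPACE-hard. This holds with one server, one class of unit jobs, linear costs whose ratio is polynomial in $K$, and independent Bernoulli arrivals whose rates do not change over time. It also holds for every fixed number of servers and every fixed truncation level of Poisson arrivals. The version with finitely many arrival periods, given in unary, is PSPACE-complete. Without any complexity assumption, an optimal policy can require a decision tree with $2^{K^{c}}$ leaves for some $c>0$, so policies with one threshold per period of the horizon are not optimal in general. The results concern exact or exponentially accurate optimization, and the hard instances use some exponentially small arrival rates.
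\end{abstract}

\section{Introduction}

A customer who orders groceries for curbside pickup also chooses when to collect them. The store thus learns about its workload in advance, and it can smooth that workload by preparing some orders ahead of time. Doing so has a price, because prepared orders take up space and lose freshness. Waiting has a price as well, because new orders keep arriving and any excess over capacity must be handled in overtime. Whenever a server is free, the store has to weigh one cost against the other.

\citet{CI} captured this decision in a simple queuing model. Jobs take one period each and request a completion time within a rolling horizon of $K$ periods. There are $M$ servers, early service costs $c_e$ per period, and overtime costs $c_o$ per job. They showed that a threshold policy is optimal when $K=2$. For longer horizons the state space grows exponentially, and they proposed heuristics that work very well in experiments with $K\le5$. This leaves a basic question. Does the optimal policy have a structure that makes it efficiently computable for every $K$?

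There are good reasons to expect that it does. The jobs are identical and the costs are linear. There are no setups, nothing is hidden from the decision maker, and arrivals are independent and stationary. It is optimal to serve jobs in the order of their due dates. With one server, the only decision left is whether to work or to idle.

This study shows that this one decision is PSPACE-hard, even if at most one job arrives per period for each lead time. The hard states are recurrent under every stationary policy, so no average optimal policy can avoid them. A single system handles all inputs of a given length, and the input appears only in the queue. Hence even unlimited offline computation cannot compress an optimal policy into a circuit of polynomial size, unless $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$. We also give polynomial-space algorithms for the finite-horizon problem and, to exponential accuracy, for lightly loaded systems such as our hard instances. Our results do not rule out efficient policies that are close to optimal.

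The paper is organized as follows. Section 2 reviews related work, and Section 3 formulates the problem. Section 4 studies the marginal value of one unit of capacity. Section 5 develops the hard instances, and Section 6 presents the main theorem and its consequences. Section 7 concludes. The lemmas are proved in Appendix \ref{App:proofs}.

\section{Literature Review}

Our work connects queues with requested completion times, inventory control with advance demand information, and the complexity of stochastic control. The closest study is \citet{CI}, whose model we use. \citet{Boran} add priority classes and admission control, and use state aggregation to cope with the size of the problem. \citet{Farahani} consider a pickup queue with a common quoted lead time and compare static threshold policies with lower bounds on the optimal cost. For systems that can produce to stock, \citet{GO} and \citet{OW} show the optimality of base-stock type policies whose levels depend on the vector of known future demands. These papers give structural results and heuristics rather than computational lower bounds.

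The classical lower bounds in stochastic control rely on features that our system lacks. \citet{PT} prove that controlling multiclass queuing networks is EXP-complete and that restless bandits are PSPACE-hard. Their instances have many interacting classes or arms. \citet{Halman} prove \#P-hardness of single-item inventory control with demand distributions that vary over time. \citet{DS} prove PSPACE-hardness of multistage stochastic programs in which decisions affect later probabilities. \citet{Moseley} show that expected costs are hard to compute in stochastic parallel machine scheduling, and they stress that hardness of the policy itself is a separate question. On the positive side, \citet{CG} and \citet{CCG} give simulation algorithms for optimal stopping and online packing that are efficient at any fixed accuracy.

We borrow several standard ideas. The link between the marginal value of a resource and optimal stopping comes from singular control \citep{BC,KS}. The combinatorial part of our reduction uses alternation \citep{CKS}, the simultaneous computation of a bit and its negation \citep{Goldschlager}, auxiliary variables for the gates of a circuit \citep{Tseitin}, and sets of integers with distinct differences \citep{ET}. The main new step is to make a stationary arrival stream carry out the computation.

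In summary, our results differ from this work in three ways: (i) They concern one queue with one job class and stationary independent arrivals. (ii) They apply to the policy itself, under the long-run average criterion. (iii) They limit how compactly an optimal policy can be represented, as well as how quickly it can be found.

\section{Problem Formulation}

A job that arrives in period $t$ with \emph{lead time} $j\in\{0,\dots,K-1\}$ is due on date $t+j$. The number $a_j$ of such jobs has the truncated Poisson distribution
\begin{equation}
p_j(a)=\frac{\lambda_j^a/a!}{\sum_{i=0}^{A}\lambda_j^i/i!},\qquad a=0,\dots,A,
\end{equation}
independently across periods and lead times. This is the distribution used in the experiments of \citet{CI}, and it is Bernoulli when $A=1$. We write $\lambda=\sum_j\lambda_j$. The integers $M,A\ge1$ are fixed constants. An instance consists of the $K$ rates and the costs $c_e,c_o>0$, given as rational numbers in binary.

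The state $x$ is observed after the arrivals of a period. Its entry $x_j\le(K-j)A$ counts the waiting jobs that are due in $j$ periods. An action $y$ serves $y_j\le x_j$ of them, where $y_0=x_0$ and $\sum_{j\ge1}y_j\le(M-x_0)^+$. The cost and the next state are
\begin{equation}
u(x,y)=c_o(x_0-M)^++c_e\sum_{j=1}^{K-1}jy_j,\qquad x'_j=x_{j+1}-y_{j+1}+a_j,
\end{equation}
with $x_K=y_K=0$. The following example shows the effect on which our construction rests.

\medskip\noindent\textbf{Example:} Let $M=1$, $K=4$ and $c_o>3c_e$, and ignore future arrivals. Idling is optimal in both of the states $(0,1,1,1)$ and $(0,1,0,2)$. Now add one job that is due in two periods. The states become $(0,1,2,1)$ and $(0,1,1,2)$, and in each of them idling leads to one overtime job. Working ahead avoids the overtime at a cost of $2c_e$ in the first state and $3c_e$ in the second. Thus a new job can tell the pattern $(1,1)$ from the pattern $(0,2)$, and the difference is worth exactly $c_e$.
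\medskip

The optimal long-run average cost $g$ and the bias $h$ solve
\begin{equation}\label{Eq:opt}
g+h(x)=\min_y\{u(x,y)+\E h(x')\}.
\end{equation}
Stationary policies are taken to be deterministic. We also use a finite-horizon version. Let $V_n(x)$ be the minimal expected cost of serving all jobs, if the state in period $0$ is $x$ and new jobs arrive in periods $1,\dots,n$ only. For $n\ge1$ we have $V_n(x)=\min_y\{u(x,y)+\E V_{n-1}(x')\}$.

Under any policy, $K$ periods without arrivals empty the system, and this event has probability at least $e^{-K\lambda}$. Hence $K$ steps of value iteration form a contraction in the span seminorm $\spn(f)=\max f-\min f$ \citep[Section 8.5]{Puterman}. It follows that $h$ exists, is unique up to a constant, and satisfies
\begin{equation}\label{Eq:span}
\spn(V_n-h)\le(1-e^{-K\lambda})^{\lfloor n/K\rfloor}\spn(V_0-h).
\end{equation}

\section{Marginal Value of Spare Capacity}

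We first describe a policy by the number $D_t$ of jobs that it serves in periods $0,\dots,t$. The jobs in the initial state count as arrivals of period $0$. We use the following quantities:
\begin{itemize}
\item $Q(r,d)$: number of jobs that arrive in period $r$ or later and are due by date $d$.
\item $Q_d=Q(0,d)$: number of jobs that are due by date $d$.
\item $\bar Q_t$: number of jobs that arrive by period $t$.
\end{itemize}
A sequence $D_0,\dots,D_{n+K-1}$, with $D_{-1}=0$, is \emph{feasible} if each $D_t$ depends only on the arrivals up to period $t$ and
\begin{equation}\label{Eq:feas}
D_t\le\bar Q_t\quad\forall t,\qquad D_d-D_{r-1}\ge Q(r,d)\quad\forall\, 0\le r\le d.
\end{equation}

\begin{Lemma}\label{Lem:cum}
$V_n(x)$ is the minimum of
\begin{equation}\label{Eq:cost}
\E\sum_{t=0}^{n+K-1}\big[c_o(D_t-D_{t-1}-M)^++c_e(D_t-Q_t)\big]
\end{equation}
over feasible integer sequences. The minimum over feasible real sequences is the same.
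\end{Lemma}

Let $e_0=(1,0,\dots,0)$. For $x_0\ge1$, the value of one more unit of capacity in the current period is
\[
\Delta_n(x)=V_n(x)-V_n(x-e_0).
\]
If $x_0=M$, $x_1\ge1$ and $n\ge1$, we define the \emph{gain from early service} as
\[
\Gamma_n(x)=\E\Delta_{n-1}(x')-c_e,
\]
where $x'$ is the next state when no job is served early.

The \emph{slack} of date $d$ in state $x$ is $M(d+1)-\sum_{j\le d}x_j$. We call $x$ \emph{overbooked} if $x_0=M$ and there is a date $d^*\le c_o/c_e$ with negative slack, before which every slack is $0$ or $1$. Finally, let $\sigma$ be the first date $d$ with $Q_d>M(d+1)$, and let $\sigma=\infty$ if there is none. This is the date by which overtime becomes unavoidable, and it does not depend on the policy. The next lemma is all that Section 5 needs to know about optimal policies.

\begin{Lemma}\label{Lem:marg}
Suppose $x_0=M$.
\begin{itemize}
\item[(a)] $0\le\Delta_n(x)\le c_o$.
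\item[(b)] Let $x_1\ge1$ and $n\ge1$. In state $x-e_0$, the optimal total cost when the spare server idles, minus the optimal total cost when it serves a job early, equals $\Gamma_n(x)$. Moreover, $\Delta_n(x)=\Gamma_n(x)^+$.
\item[(c)] There is a bounded stopping time $\tau$ such that $\Delta_n(x)\le\E[c_o\one\{\sigma<\tau\}-c_e(\sigma\wedge\tau)]$.
\item[(d)] If $\lambda_0=\lambda_1=0$ and $x$ is overbooked, then $\Delta_n(x)=c_o-c_e\E\sigma$.
\end{itemize}
\end{Lemma}

\section{Development of Hard Instances: Computing with a Queue}

We build the instances in three stages. We first express a PSPACE computation through sums and maxima on a binary tree. We then turn the tree into an optimal stopping recursion whose coefficients depend only on time lags. Finally, we choose arrival rates under which the gain from early service follows that recursion.

A \emph{term} is a conjunction of Boolean literals. Given terms $C_1,\dots,C_\mu$ in $\nu$ variables and numbers $\theta_1,\dots,\theta_\nu$, define for each string $v\in\{0,1\}^i$, $1\le i\le\nu$,
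\begin{equation}\label{Eq:tree}
\Phi(v)=\max\{\theta_i,S(v)\},\qquad
S(v)=\begin{cases}\Phi(v0)+\Phi(v1)&\text{if } i<\nu,\\ \text{number of terms satisfied by }v&\text{if } i=\nu.\end{cases}
\end{equation}

\begin{Lemma}\label{Lem:tree}
Let $\mathcal L$ be a language in PSPACE. Given $m$, one can compute in time polynomial in $m$ an integer $\nu>m$, terms $C_1,\dots,C_\mu$ and rationals $\theta_i\in[0,2^\nu\mu]$ such that, for all $w\in\{0,1\}^m$,
\[
S(w0)-\theta_{m+1}=\begin{cases}1/2&\text{if }w\in\mathcal L,\\-1/2&\text{otherwise.}\end{cases}
\]
The number $\nu$ can be made larger than any given constant.
\end{Lemma}

We now fix the following integers:
\begin{equation}\label{Eq:sizes}
J=2\nu+\mu,\quad B=2\nu+1,\quad T=J+J^3,\quad N=10T,\quad L=5N,\quad K=8N.
\end{equation}
Throughout, $N$ is assumed to exceed a sufficiently large constant that depends only on $M$. We write $O^*(z)$ for a quantity whose absolute value is at most $N^Cz$, where $C$ is an absolute constant.

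Jobs with lead time $L$ are called \emph{main jobs}, and their rate is $\lambda_L=N^{-2}$. Let $P_0$, $P_1$ and $P_2$ be the probabilities that zero, one, and at least two main jobs arrive in a period. Then $1-P_0\le N^{-2}$, and $\rho=P_0P_1$ lies in $[N^{-2}/2,N^{-2}]$.

Given weights $W_1,\dots,W_{2N}$, consider the following recursion for $1\le t\le N$ and $U\subseteq\{1,\dots,t-1\}$:
\begin{equation}\label{Eq:G}
G(t,U)=B-\sum_{k\in U\cup\{-N\}}W_{t-k}+\sum_{s=t+1}^{N}\rho^{s-t}\,G(s,U\cup\{t\})^+.
\end{equation}
Let $k_r=r+Jr^2$ for $r=1,\dots,J$, so that $k_J=T$. The index $k_{2i-1+b}$ stands for the assignment of the value $b\in\{0,1\}$ to variable $i$, and $k_{2\nu+r}$ stands for the term $C_r$. A string $v\in\{0,1\}^i$ is represented by
\[
t_v=k_{2i-1+v_i},\qquad U_v=\{k_{2r-1+v_r}:r<i\}.
\]

\begin{Lemma}\label{Lem:weights}
One can compute in polynomial time rational weights $W_\ell\in[1/2,2B]$ such that $G\le2B$ everywhere and
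\[
G(t_v,U_v)=\rho^{2T-t_v}\big(S(v)-\theta_i\big)\qquad\forall v\in\{0,1\}^i,\ 1\le i\le\nu.
\]
\end{Lemma}

Next we describe the states. We call the pair of dates $(L+2k,\,L+2k+1)$ \emph{cell} $k$. A cell is \emph{open}, \emph{filled} or \emph{marked} if the numbers of jobs due on its two dates are $(M-1,M)$, $(M,M)$ or $(M-1,M+1)$, respectively. Let $x(t,U)$ be the state, as seen in period $2t$, in which
\begin{itemize}
\item the cells in $U\cup\{-N\}$ are marked and the cells $t,\dots,N$ are open,
\item every other date from $2t$ to $L+2N+1$ has $M$ jobs, and later dates have none.
\end{itemize}

A main job that arrives in period $2k$ fills the open cell $k$. If it arrives in period $2k+1$ instead, it marks the cell. Starting from $x(t,U)$, let $\hat a_i$ be the number of main jobs that arrive in period $2t+i$, and define
\begin{equation}\label{Eq:Y}
Y_0=1,\qquad Y_i=Y_{i-1}+\one\{i\text{ is even}\}-\hat a_i.
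\end{equation}
If only main jobs arrive and none is served early, then $Y_i$ is the slack of date $L+2t+i$, up to the end of cell $N$. Beyond that cell it is a lower bound on the slack. Let $\kappa=\min\{i\ge1:Y_i\ne0\}$, and let $\Ov$ be the event $Y_\kappa<0$. For $i\ge1$,
\begin{equation}\label{Eq:law}
\begin{gathered}
\PP(\kappa=1,\Ov^c)=P_0,\qquad \PP(\kappa=2i,\Ov^c)=\rho^i,\qquad \PP(\kappa=1,\Ov)=P_2,\\
\PP(\kappa=2i,\Ov)=P_1P_2\rho^{i-1},\qquad \PP(\kappa=2i+1,\Ov)=P_1^2(1-P_0)\rho^{i-1}.
\end{gathered}
\end{equation}
These cases are exhaustive, and $\PP(\kappa>2i)\le\rho^i$. On the event $\{\kappa=2i\}\cap\Ov^c$, the main jobs lead to the state $x(t+i,U\cup\{t\})$. This is the source of the last sum in \eqref{Eq:G}.

It remains to choose the other rates and the costs. Define
\begin{equation}\label{Eq:const}
\begin{gathered}
R=\frac{\E\kappa}{\PP(\Ov)},\qquad \pi_i=\PP(\Ov\cup\{\kappa>2i\}),\\
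b_\ell=\E\left[\one_{\Ov}\binom{\kappa+2\ell+1}{2}+\one_{\Ov^c}\left(\kappa(R+2\ell)+\binom{\kappa+1}{2}\right)\right]-\pi_\ell.
\end{gathered}
\end{equation}
Note that $\pi_0=1$ and $\pi_i\le N^{-2}$ for $i\ge1$. Let $\omega_1,\dots,\omega_{2N}$ solve the triangular system
\begin{equation}\label{Eq:omega}
\sum_{i=0}^{2N-\ell}\pi_i\,\omega_{\ell+i}=W_\ell,\qquad \ell=1,\dots,2N.
\end{equation}
Backward induction gives $2B\ge\omega_\ell\ge1/2-4B/N\ge1/4$. With $\eta=\rho^{3T}$, we set
\begin{equation}\label{Eq:inst}
\begin{gathered}
\lambda_0=\lambda_1=0,\qquad \lambda_{L-2\ell-1}=\eta\,\omega_\ell\ \ (1\le\ell\le2N),\qquad \lambda_j=\eta^2\ \text{ for all other } j\ne L,\\
c_e=1,\qquad c_o=L+R+\frac{\eta}{\PP(\Ov)}\Big(B-\sum_{\ell=1}^{2N}\omega_\ell b_\ell\Big).
\end{gathered}
\end{equation}
We call the jobs with lead times $L-2\ell-1$ \emph{probes}, and those with rate $\eta^2$ \emph{background jobs}. By \eqref{Eq:law} we have $\PP(\Ov)\ge P_1^3$ and $1\le R\le2N^6$. Therefore
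\begin{equation}\label{Eq:bounds}
c_o=L+R+O^*(\eta),\qquad L\le c_o\le K^6,\qquad K\lambda\le1/2.
\end{equation}

The three kinds of jobs have different roles. With main jobs alone and $c_o=L+R$, a spare server would be almost exactly indifferent between working and idling in the states $x(t,U)-e_0$ with $t\le T$. The probes break these ties. As in the example, a probe that lands on the first date of a marked cell raises the cost of avoiding overtime by one, and this produces the weights in \eqref{Eq:G}. The marked cell $-N$ acts as a clock, because it lets stationary arrivals create a cost that depends on $t$. The background jobs only serve to make the states recurrent. The next two lemmas give the precise statements.

\begin{Lemma}\label{Lem:approx}
In the system \eqref{Eq:inst}, for all $n\ge2K$, $1\le t\le T$ and $U\subseteq\{1,\dots,t-1\}$,
\[
\big|\Gamma_n(x(t,U))-\eta\,G(t,U)\big|\le\rho^{5T}/4.
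\]
\end{Lemma}

\begin{Lemma}\label{Lem:rec}
Suppose $x_j\le\min\{M+1,K-j\}$ for all $j$. From any initial state and under any policy, the system \eqref{Eq:inst} is in state $x$ after $3K$ periods with probability at least $(\eta^2/2)^{3K^2}$.
\end{Lemma}

\section{Complexity Results}

We can now state the main result.

\begin{Theorem}\label{Thm:main}
Fix $M\ge1$, $A\ge1$ and a language $\mathcal L$ in PSPACE. Given $m$, one can construct in time polynomial in $m$ a system with $M$ servers, Poisson arrivals truncated at $A$, $K\lambda\le1/2$, $c_e=1$ and $c_o\le K^6$. Given $w\in\{0,1\}^m$, one can construct in polynomial time a state $x^w$ of this system with one spare server. They have the following properties.
\begin{itemize}
\item[(i)] Every stationary policy with long-run average cost at most $g+2^{-K^4}$ serves a job early in $x^w$ if and only if $w\in\mathcal L$.
\item[(ii)] For $n\ge2K$, every optimal first action for $V_n(x^w)$ serves a job early if and only if $w\in\mathcal L$.
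\item[(iii)] Each entry of $x^w$ depends on at most one bit of $w$.
\end{itemize}
In particular, deciding whether an average optimal stationary policy serves early in a given state is PSPACE-hard, even when $M=A=1$.
\end{Theorem}

\begin{proof}
We use the system \eqref{Eq:inst}, which satisfies \eqref{Eq:bounds}. Appendix \ref{App:alg} shows that it is computed in polynomial time. Let $v=w0$ and $x^w=x(t_v,U_v)-e_0$. The index $t_v=k_{2m+1}$ does not depend on $w$, and each bit of $w$ only decides which of its own two cells is marked. This proves (iii).

By Lemmas \ref{Lem:tree} and \ref{Lem:weights}, $\eta G(t_v,U_v)=\pm\rho^{5T-t_v}/2$, with the positive sign exactly when $w\in\mathcal L$. By Lemma \ref{Lem:approx}, for $n\ge2K$ the gain $\Gamma_n(x(t_v,U_v))$ has the same sign and has absolute value at least $\rho^{5T}/4$. Lemma \ref{Lem:marg}(b) now gives (ii).

For (i), define $r(x,y)=u(x,y)+\E h(x')-h(x)-g$, which is nonnegative by \eqref{Eq:opt}. Call an action in $x^w$ wrong if it idles when $w\in\mathcal L$ or serves early when $w\notin\mathcal L$. Letting $n\to\infty$ and using \eqref{Eq:span}, we obtain $r(x^w,y)\ge\rho^{5T}/4$ for every wrong action $y$. A stationary policy $y(\cdot)$ with stationary distribution $\varphi$ has average cost $g+\sum_x\varphi(x)r(x,y(x))$. The entries of $x^w$ are at most $M+1$ and vanish for $j\ge7N$, so Lemma \ref{Lem:rec} gives $\varphi(x^w)\ge(\eta^2/2)^{3K^2}$. A policy with a wrong action therefore exceeds $g$ by at least
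\[
(\eta^2/2)^{3K^2}\rho^{5T}/4=2^{-O(K^3\log K)}>2^{-K^4}.\qedhere
\]
\end{proof}

The following proposition shows that polynomial space is enough for both tasks in Theorem \ref{Thm:main}.

\begin{Proposition}\label{Pro:space}
The value $V_n(x)$ and the optimal first actions can be computed in space polynomial in $n$ and the input length. If $K\lambda\le1/2$, then for every $b$ there is a stationary policy with average cost at most $g+2^{-b}$ whose actions can be computed in space polynomial in $b$ and the input length.
\end{Proposition}

\begin{proof}
Evaluate the Bellman recursion depth first, enumerating actions and arrival vectors. The depth is $n+K$, and all values have a common denominator of polynomial length.

For the second claim, note that removing a job never raises the optimal cost, and adding one raises it by at most $c_o$. Thus $\spn(V_n)\le c_oAK^2$, and by \eqref{Eq:span} the same bound holds for $h$. An action $y$ that minimizes $u(x,y)+\E V_n(x')$ satisfies
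\[
r(x,y)\le\spn(V_n-h)\le2^{1-\lfloor n/K\rfloor}c_oAK^2.
\]
A polynomially large $n$ makes this at most $2^{-b}$ in every state.
\end{proof}

\begin{Corollary}
For all fixed $M,A\ge1$ and with $n$ given in unary, deciding whether early service is an optimal first action for $V_n(x)$ is PSPACE-complete.
\end{Corollary}

One might still hope to compute an optimal policy offline and store it compactly. The threshold policies of \citet{CI} are such a representation: a spare server works if and only if $x_j>s_j$ for some $j\ge1$, where the $s_j$ are constants. More generally, consider \emph{decision trees} in which each node tests one entry of the state.

\begin{Corollary}\label{Cor:rep}
Fix $M,A\ge1$.
\begin{itemize}
\item[(i)] If every system has an average optimal stationary policy given by a Boolean circuit of size polynomial in the input length, then $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$.
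\item[(ii)] There are a constant $c>0$ and systems with arbitrarily large $K$ in which every decision tree for an average optimal stationary policy has at least $2^{K^c}$ leaves. For large $K$, no threshold policy is optimal in these systems.
\end{itemize}
\end{Corollary}

\begin{proof}
The system in Theorem \ref{Thm:main} depends only on $m$. Composing its policy circuit with the map $w\mapsto x^w$ gives a polynomial-size circuit for $\mathcal L$ on inputs of length $m$, which proves (i).

For (ii), let $\mathcal L$ be the set of strings of odd parity. By Theorem \ref{Thm:main}(iii), each test reveals at most one bit of $w$. The path followed by $x^w$ must reveal every bit, since otherwise flipping a bit would change the parity without changing the leaf. Hence there are at least $2^m$ leaves, while $K$ is polynomial in $m$. A threshold policy decides whether to idle with a tree that has $K$ leaves.
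\end{proof}

The hardness is caused neither by the indivisibility of jobs nor by the need to wait for an order before serving it. To state the second point, consider the \emph{make-to-stock} version, in which \eqref{Eq:feas} is replaced by $D_t\ge\max\{D_{t-1},Q_t\}$. This is a single-item inventory problem with capacity $M$, stationary advance demand information, holding cost $c_e$ and outsourcing cost $c_o$.

\begin{Corollary}
Fix $M,A\ge1$ and let $n$ be given in unary. Deciding whether $V_n(x)>V_n(x-e_0)$ is PSPACE-hard when jobs are divisible, and also in the make-to-stock version.
\end{Corollary}

\begin{proof}
For $x=x^w+e_0$ and $n=2K$, the difference $V_n(x)-V_n(x-e_0)=\Gamma_n(x)^+$ is positive exactly when $w\in\mathcal L$. Divisibility does not change $V_n$, by Lemma \ref{Lem:cum}. Lemma \ref{Lem:marg} also holds in the make-to-stock version, as shown at the end of its proof. The proof of Lemma \ref{Lem:approx} uses no other property of $V_n$.
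\end{proof}

\section{Conclusion}

In this paper, we study the complexity of allocating capacity to jobs with preferred completion times. When the planning horizon is part of the input, deciding whether a single server should idle is PSPACE-hard, even with identical jobs, linear costs and stationary Bernoulli arrivals. Unless $\mathrm P=\mathrm{PSPACE}$, no structural theorem can therefore lead to an exact polynomial-time decision rule. This supports the turn to heuristics in earlier work, and it applies to any model that contains this one as a special case.

The construction also shows where the difficulty comes from. Whether a spare unit of capacity will be needed depends on the total load. How long it must be carried before it is used depends on the arrangement of the orders over the dates. When customers choose among many lead times, the optimal decision becomes sensitive to this whole arrangement.

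Several questions remain open. Our instances use exponentially small rates, and a wrong decision in them has an exponentially small cost. They say nothing about approximation within a fixed percentage. We also do not know whether the problem stays hard for a constant ratio $c_o/c_e$ or a constant number of lead times. Finally, our theorem concerns optimal decisions, and it leaves open the complexity of computing the number $g$ alone.

\appendix
\section{Proofs of the Lemmas}\label{App:proofs}

\begin{proof}[Proof of Lemma \ref{Lem:cum}]
Every policy satisfies \eqref{Eq:feas}. Its cost is \eqref{Eq:cost}, because a job served $j$ periods early is counted in $D_t-Q_t$ for exactly $j$ values of $t$.

Conversely, take a feasible integer sequence and serve $D_t-D_{t-1}$ jobs in period $t$, earliest due date first. By \eqref{Eq:feas}, this number is nonnegative and enough jobs are waiting. Suppose a job due on date $d$ is still waiting after period $d$. Let $r-1$ be the last period up to $d$ in which a job due after $d$ was served, with $r=0$ if there is none. No job due by $d$ was waiting after period $r-1$, so $r\le d$. The late job and all jobs served in periods $r,\dots,d$ are then counted in $Q(r,d)$, which contradicts \eqref{Eq:feas}.

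The resulting schedule might serve a job early in a period with overtime. Postponing that job to its due date saves at least $c_o+c_e$ and adds at most $c_o$. Doing this period by period gives a policy whose cost is at most \eqref{Eq:cost}.

For a feasible real sequence, apply the standard rounding $D_t\mapsto\lfloor D_t+\Upsilon\rfloor$, with a single independent $\Upsilon$ that is uniform on $[0,1)$. Every $D_t$ and every difference $D_d-D_{r-1}$ is rounded to its floor or ceiling, and its mean is preserved. The constraints \eqref{Eq:feas} have integer right-hand sides, so they still hold. The costs are affine between consecutive integers, so their mean is unchanged. Some value of $\Upsilon$ therefore gives an integer sequence that costs no more.
\end{proof}

\begin{proof}[Proof of Lemma \ref{Lem:marg}]
Adding one to every $D_t$, $t\ge0$, shows that $V_n(x-e_0)$ is the value of the problem in Lemma \ref{Lem:cum} for the state $x$, with capacity $M+1$ in period $0$. We call this the \emph{enlarged problem}.

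(a) The extra unit lowers the cost of any sequence by an amount between $0$ and $c_o$.

(b) In state $x-e_0$, idling costs $\E V_{n-1}(x')$, which is also the value of $V_n(x)$. By the proof of Lemma \ref{Lem:cum}, if a job is served early, it is best to take one that is due next period. This costs $c_e+\E V_{n-1}(x'-e_0)$. Both claims follow.

(c) Let $D$ be optimal in the enlarged problem. Let $\tau$ be the first $t$ with $D_t\le M(t+1)$, with $\tau=n+K$ if there is none. For $t\ge0$, put $D'_t=D_t-\one\{t<\sigma\wedge\tau\}$. If $t<\sigma\wedge\tau$, then $D'_t\ge M(t+1)\ge Q_t$. The differences in \eqref{Eq:feas} with $r\ge1$ do not decrease. Hence $D'$ is feasible.

We compare the cost of $D'$ in the original problem with that of $D$ in the enlarged problem. They are equal if $\tau=0$. Otherwise $\sigma\wedge\tau\ge1$, since $x_0=M$. Then $D'$ saves $c_e(\sigma\wedge\tau)$, and its overtime differs only in period $\sigma\wedge\tau$, if that period exists. When $\tau\le\sigma$, it serves $D_\tau-D'_{\tau-1}\le M$ jobs in that period and has no overtime. When $\sigma<\tau$, it pays at most $c_o$ more. This proves (c).

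(d) We have $\sigma\le d^*\le c_o/c_e$, so the expression inside the expectation in (c) is at most $c_o-c_e\sigma$. For the reverse inequality, let $D$ be optimal in the original problem. Let $\sigma'$ be its first period with overtime, so that $\sigma'\le\sigma$. For $t\ge0$, put $D''_t=D_t+\one\{t<\sigma'\}$. This sequence is nondecreasing, and for $t<\sigma'$,
\[
D''_t\le M(t+1)+1\le\sum_{j\le t+2}x_j\le\min\{\bar Q_t,Q_{t+2}\}.
\]
The middle inequality holds because either $t+2\le d^*$ and the slack of $t+2$ is at most one, or $t+1=d^*$ and the slack of $t+1$ is negative.

The only other constraints that might fail have $0\le r-1<\sigma'\le d$. New jobs have lead time at least two, so for these constraints
\[
Q(r,d)\le(Q_d-Q_{r+1})^+\le D''_d-D''_{r-1}.
\]
Thus $D''$ is feasible. In the enlarged problem it saves $c_o$ in period $\sigma'$ and adds $c_e\sigma'$ in early service costs. Hence $\Delta_n(x)\ge c_o-c_e\E\sigma$.

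In the make-to-stock version, the proofs of (a), (c) and (d) apply unchanged, since $D'$ and $D''$ are nondecreasing and at least $Q_t$. For (b), note that $D_0>\max\{M,Q_0\}$ is never optimal, because lowering $D_0$ by one saves $c_o+c_e$ and adds at most $c_o$. The only choice in state $x-e_0$ is thus whether to make one unit for stock. Doing so costs $c_e$ and is equivalent to starting the next period in $x'-e_0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{Lem:tree}]
PSPACE equals alternating polynomial time \citep{CKS}. Hence there are an even number $q\ge2$, polynomial in $m$, and a polynomial-time predicate $\mathcal P$ such that
\[
w\in\mathcal L\iff\exists z_1\forall z_2\cdots\forall z_q\ \mathcal P(w,z).
\]
Fix $w$. Put $\phi(z)=\mathcal P(w,z)$ for bit strings of length $q$, and $\phi(z)=\neg(\phi(z0)\wedge\phi(z1))$ for shorter ones. Then $w\in\mathcal L$ if and only if $\phi(\emptyset)=1$. A \emph{claim} is a pair $(z,b)$, and its value $[z,b]$ is the indicator of $\phi(z)=b$. For strings shorter than $q$,
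\[
[z,1]=[z0,0]\,[z0,0]+[z0,1]\,[z1,0],\qquad [z,0]=[z0,1]\,[z1,1]+[z0,0]\,[z0,1].
\]
Each claim is thus a sum of two products of two claims. We use one bit to select a product and a second bit to select a factor. Starting from $(\emptyset,1)$, a string of $2i$ selection bits leads to a claim about a string of length $i$.

The value of the claim reached by $2q$ selection bits is computable in polynomial time from these bits and $w$. We can therefore construct a circuit for it with a polynomial number $\gamma\ge1$ of NAND gates. Adding unused gates makes $\gamma$ as large as we wish. Our variables are, in order, the bits of $w$, one unused bit, the $2q$ selection bits, and one bit for each gate. So $\nu=m+1+2q+\gamma$.

For each gate we take four terms, one for each row of its truth table. One more term says that the output is true, so $\mu=4\gamma+1$. An assignment satisfies at most $\gamma+1$ terms, with equality exactly when all gate bits are correct and the output is true. Let $\psi_q=2^\gamma\gamma$ and $\psi_{i-1}=4\psi_i+2$, and set
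\[
\theta_\nu=\gamma,\qquad \theta_{m+2i}=2\psi_i+1\quad(1\le i\le q),\qquad \theta_{m+1}=\psi_0+1/2.
\]
All other $\theta_i$ are zero. Each $\theta_i$ is at most $\psi_0+1\le2^{\gamma+2q}(\gamma+1)\le2^\nu\mu$.

We show by backward induction that if $v$ has length $m+1+2i$, then $S(v)$ is $\psi_i$ plus the value of the claim selected by $v$. For $i=q$, each of the $2^\gamma$ completions of $v$ contributes $\gamma$. The correct completion contributes one more if the claim is true.

Now suppose the statement holds for some $i\ge1$. At length $m+1+2i$ we have $\Phi=S$, since the threshold is zero. A string of length $m+2i$ selects a product of two claims, say with values $f$ and $f'$, and its $\Phi$-value is
\[
\max\{2\psi_i+1,\ 2\psi_i+f+f'\}=2\psi_i+1+ff'.
\]
Adding the two products gives the statement for $i-1$. The case $i=0$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{Lem:weights}]
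Call the indices $k_1<\dots<k_J$ \emph{active}. The two indices of variable $i$ have \emph{level} $i$, and the indices of the terms have level $\nu+1$. The differences of active indices are distinct. Indeed, for $r>r'$, the difference $k_r-k_{r'}=(r-r')+J(r^2-r'^2)$ determines both $r-r'<J$ and $r^2-r'^2$.

Let $t$ be active of level $i$, and let $U$ be a set of active indices of lower levels. Put $f(t,U)=\theta_i$ if $i\le\nu$. If $t$ stands for a term, let $f(t,U)$ be one minus the number of indices in $U$ whose assignment falsifies a literal of that term. Define
\begin{align*}
F(t,U)&=i-1-|U|-\rho^{2T-t}f(t,U),\\
\hat F(t,U)&=F(t,U)-\sum_s\rho^{s-t}F(s,U\cup\{t\}),
\end{align*}
where $s$ runs over the active indices of levels above $i$.

We have $\rho^{2T-t}2^\nu\mu\le1/4$. So $F(t,U)$ is a constant in $[-1/4,\nu]$ minus a sum, over $k\in U$, of coefficients in $[3/4,1]$. Since $\sum_s\rho^{s-t}\le2\rho$, it follows that
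\[
\hat F(t,U)=\hat f_t-\sum_{k\in U}\hat f_{kt},\qquad\text{with }|\hat f_t|\le2\nu\text{ and }\hat f_{kt}\in[1/2,1].
\]
Set $W_{t+N}=B-\hat f_t$ for active $t$, and $W_{t-k}=\hat f_{kt}$ for active $k<t$ of different levels. These subscripts are all distinct. Set every other weight to $2B$. All weights lie in $[1/2,2B]$, and backward induction in \eqref{Eq:G} gives $G\le B+4\rho B\le2B$.

Suppose $t$ is inactive, or $U$ contains an active index of the same level as $t$. Then one of the weights in \eqref{Eq:G} is $2B$, so $G(t,U)\le-B+4\rho B<0$. Such pairs contribute nothing to the last sum in \eqref{Eq:G}. Hence, whenever $U\cup\{t\}$ consists of active indices of distinct levels,
\begin{equation}\label{Eq:GF}
G(t,U)-F(t,U)=\sum_s\rho^{s-t}\big[G(s,U\cup\{t\})^+-F(s,U\cup\{t\})\big],
\end{equation}
with $s$ as above. We consider two cases.

(i) $|U|<i-1$, so that a level has been skipped. Then $F(t,U)\ge3/4$, and every pair on the right of \eqref{Eq:GF} also skips a level. Backward induction gives $G=F>0$. These pairs therefore contribute zero to \eqref{Eq:GF}.

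(ii) $|U|=i-1$. Then $F=-\rho^{2T-t}f$. If $i=\nu+1$, then $U$ encodes a full assignment and $G=F$. So $G^+-F=\rho^{2T-t}f^+$, and $f^+$ is the indicator that the assignment satisfies the term of $t$. If $i\le\nu$, then $(t,U)=(t_v,U_v)$ for some $v$, and only level $i+1$ contributes to \eqref{Eq:GF}. Backward induction with \eqref{Eq:tree} gives
\[
G-F=\rho^{2T-t}S(v),\qquad G=\rho^{2T-t}(S(v)-\theta_i),\qquad G^+-F=\rho^{2T-t}\Phi(v).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{Lem:approx}]
Fix a last arrival period $n'\ge2K$. We drop the subscripts of $\Delta$ and $\Gamma$, which are determined by the current period, and write $\Gamma(t,U)=\Gamma_{n'-2t}(x(t,U))$. All estimates are uniform in $n'$, so the lemma follows by taking $n'=n+2t$.

Fix $t<N$ and $U$, and count periods and dates from period $2t$. Let $X_0=x(t,U),X_1,\dots$ be the states when no job is served early, and let $H=2(N-t)$. Let $\xi$ be the first period in which a probe or a background job arrives. The probability of such an arrival in a given period is $\Lambda=O^*(\eta)$. For $i\le\xi\wedge(H+1)$, the first two entries of $X_i$ equal $M$. This holds because new jobs have lead time at least two and the dates concerned precede cell $-N$.

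\medskip\noindent\emph{Step 1: The walk $Y$.}
Let $\alpha$ and $\beta$ be the expected values of $R\one_{\Ov}-(\kappa-i)$ given $\kappa>i\ge1$, for odd and even $i$ respectively. We have $\E[R\one_\Ov-\kappa]=0$ by the definition of $R$. Conditioning on one step of \eqref{Eq:Y} gives
\begin{equation}\label{Eq:ab}
0=-1+P_2R+P_1\alpha,\qquad \alpha=-1+P_2R+P_1\beta,\qquad \beta=-1+(1-P_0)R+P_0\alpha.
\end{equation}
With $Z=1+P_1-P_0P_1+P_1^2$, these equations imply $\alpha=P_1^2R/Z$ and $\beta=P_1(1+P_1)R/Z$. In particular, $N^{-4}/8\le\alpha<\beta<R$.

\medskip\noindent\emph{Step 2: $\Gamma(X_i)>0$ if $1\le i\le H$ and $i<\kappa\wedge\xi$.}
Here $Y_i=0$. If $Y_{i+1}<0$, then $X_{i+1}$ is overbooked with $d^*\le L$, whatever other jobs arrive. Lemma \ref{Lem:marg}(d) then gives $\Delta(X_{i+1})\ge c_o-L$. In all other cases $\Delta(X_{i+1})\ge0$. For even $i$, \eqref{Eq:bounds} and \eqref{Eq:ab} give
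\[
\Gamma(X_i)\ge-1+(1-P_0)(c_o-L)=\beta-P_0\alpha+O^*(\eta)>0.
\]
For odd $i$, we use this bound in period $i+1\le H$ and obtain
\[
\Gamma(X_i)\ge-1+P_2R+P_1(\beta-P_0\alpha)+O^*(\eta)=(1-\rho)\alpha+O^*(\eta)>0.
\]

\medskip\noindent\emph{Step 3: $\Delta(X_1)=0$ if no job arrives in period $1$.}
In this step only, time is counted from period $1$, but the words odd and even keep their meaning from \eqref{Eq:Y}. The walk thus starts at $Y=1$ in an odd period. Let $\zeta$ be the time until it becomes negative. We define $\xi$ and $\zeta$ as if arrivals continued after period $n'$. Since $Y$ is a lower bound on the slack in the absence of other arrivals, $\sigma\ge\min\{\xi,\zeta+L\}$.

Take $\tau$ from Lemma \ref{Lem:marg}(c), and let $\tau'=\min\{\tau,\xi,\zeta+L\}\le\sigma\wedge\tau$. If $\sigma<\tau$, then $\tau'$ equals $\xi$ or $\zeta+L$. The event $\tau'\ge i$ is determined before the arrivals at time $i$, so $\PP(\tau'=\xi)\le\Lambda\E\tau'$. Therefore
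\[
\Delta(X_1)\le\E\big[c_o\one\{\tau'=\zeta+L\}-(1-\Lambda c_o)\tau'\big].
\]
Let $\epsilon=P_1\alpha/7$, which is at least a fixed power of $1/N$. Then $\Lambda c_oL\le\epsilon$ and $c_o\le L+R+\epsilon$, so
\begin{equation}\label{Eq:dead}
\Delta(X_1)\le\E\big[(R+2\epsilon)\one\{\zeta\le\tau'\}-(1-\epsilon)(\zeta\wedge\tau')\big].
\end{equation}
Define a nonnegative function $\Psi$ of the walk and the parity of the period by
\[
\begin{array}{c|cccc}
&Y<0&Y=0&Y=1&Y\ge2\\\hline
\text{even}&R+2\epsilon&\beta+6\epsilon&2\epsilon&0\\
\text{odd}&R+2\epsilon&\alpha+4\epsilon&0&0
\end{array}
\]
We check that, when $Y\ge0$, the expected next value of $\Psi$ is at most $\Psi+1-\epsilon$. By \eqref{Eq:ab}, this expected value is at most
\begin{itemize}
\item $\beta+1+4\epsilon$ from $Y=0$ in an even period,
\item $\alpha+1+(2+4P_1)\epsilon$ from $Y=0$ in an odd period,
\item $1+4(1-P_0)\epsilon$ from $Y=1$ in an even period.
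\end{itemize}
From any other position with $Y\ge0$, the next value is at most $2\epsilon$ unless two or more main jobs arrive. Its mean is then at most $P_2R+6\epsilon=1-\epsilon$.

Thus $\Psi$ minus $(1-\epsilon)$ times the elapsed time, stopped at $\zeta$, is a supermartingale that starts at zero. By optional stopping, the right side of \eqref{Eq:dead} is at most zero. Lemma \ref{Lem:marg}(a) gives $\Delta(X_1)=0$.

\medskip\noindent\emph{Step 4: A recursion for $\Gamma$.}
Let $\vartheta=\kappa\wedge\xi$. By Lemma \ref{Lem:marg}(b) and Step 2,
\[
\Gamma(t,U)=\E\big[\Delta(X_{\vartheta\wedge H})-\vartheta\wedge H\big].
\]
The event $\vartheta>H$ has probability at most $\rho^{N-t}$. If $\vartheta\le H$, there are four cases.
\begin{itemize}
\item[(i)] $\kappa=1<\xi$ and $Y_\kappa>0$. Then $\Delta(X_\vartheta)=0$ by Step 3.
\item[(ii)] $\kappa=2(s-t)<\xi$ and $Y_\kappa>0$. Then $\Delta(X_\vartheta)=\Gamma(s,U\cup\{t\})^+$.
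\item[(iii)] $X_\vartheta$ is overbooked. Each date before $\vartheta$ has $M$ jobs. So, by Lemma \ref{Lem:marg}(d), $\Delta(X_\vartheta)-\vartheta$ is the conditional mean of $c_o-\sigma$, with $\sigma$ counted from $X_0$.
\item[(iv)] None of the above.
\end{itemize}

To bound the probability of (iv), let $\chi(d)=1$ if $d$ is the first date of a cell in $U\cup\{-N,t\}$, and let $\chi(d)=0$ otherwise. With main jobs alone, each date $d<\kappa+L$ has slack $\chi(d)$, and $\chi$ is never one on two consecutive dates. A probe that arrives in a period $i\le\kappa$ is due on a date $d\le i+L-3$. It therefore makes the slack of $d+\chi(d)$ negative at once. So case (iv) requires a background job by period $H$, and it has probability $O^*(\eta^2)$.

Define $\Pi=-\kappa$ in cases (i) and (ii), $\Pi=c_o-\sigma$ in case (iii), and $\Pi=0$ otherwise. Both $\Pi$ and $\Delta$ are $O^*(1)$. Using \eqref{Eq:law}, we get
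\begin{equation}\label{Eq:rec}
\Gamma(t,U)=\E\Pi+\sum_{s=t+1}^N\rho^{s-t}(1-\Lambda)^{2(s-t)}\Gamma(s,U\cup\{t\})^++O^*(\eta^2+\rho^{N-t}).
\end{equation}

\medskip\noindent\emph{Step 5: The mean of $\Pi$.}
We condition on the probes and background jobs that arrive in periods $1,\dots,K$, which are independent of the main jobs. Assume $\kappa\le H$. If there are no such jobs, then $\Pi$ equals
\[
\Pi_0=(c_o-L)\one_\Ov-\kappa.
\]
Now suppose the only such job is a probe that arrives in period $i$ with lead time $L-2\ell-1$. This event has probability $\eta\omega_\ell(1-\Lambda)^K=\eta\omega_\ell+O^*(\eta^2)$. The probe is due on date $d=i+L-2\ell-1$.

On $\Ov$, case (iii) occurs with $\sigma=\min\{d+\chi(d),\kappa+L\}$. On $\Ov^c$ with $i\le\kappa$, it occurs with $\sigma=d+\chi(d)$. On $\Ov^c$ with $i>\kappa$, we have $\Pi=\Pi_0$. Since $\chi(d)=1$ implies $d\le L$, these cases combine to
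\begin{equation}\label{Eq:diff}
\begin{split}
\Pi-\Pi_0={}&\one_\Ov(\kappa+2\ell+1-i)^++\one_{\Ov^c}\one\{i\le\kappa\}(c_o-L+\kappa+2\ell+1-i)\\
&-\chi(d)\,\one\{\Ov\text{ or }i\le\kappa\}.
\end{split}
\end{equation}
All other arrival patterns have total probability $O^*(\eta^2)$.

When $\kappa\le H$, the right side of \eqref{Eq:diff} vanishes for $i>K$, so we may sum it over all $i\ge1$. We may also drop the restriction $\kappa\le H$, at a cost of $O^*(\E[\kappa^2;\kappa>H])=O^*(\rho^{N-t})$.

The first line of \eqref{Eq:diff}, summed over $i$, has mean $b_\ell+\pi_\ell+O^*(\eta)$ by \eqref{Eq:const} and \eqref{Eq:bounds}. For the second line, the first date of cell $k$ is $L-2(t-k)$. The probe is due on that date exactly when $i=2(\ell-t+k)+1$. So cell $k$ contributes $-\pi_{\ell-(t-k)}$ if $\ell\ge t-k$, and nothing otherwise. In particular, cell $t$ contributes $-\pi_\ell$.

Finally, $\E\Pi_0=\PP(\Ov)(c_o-L-R)$. Summing over $\ell$ and using \eqref{Eq:omega} and \eqref{Eq:inst}, we find that up to an error of $O^*(\eta^2+\rho^{N-t})$,
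\begin{equation}\label{Eq:EPi}
\E\Pi=\PP(\Ov)(c_o-L-R)+\eta\sum_\ell\omega_\ell b_\ell-\eta\sum_{k\in U\cup\{-N\}}W_{t-k}
=\eta\Big(B-\sum_{k\in U\cup\{-N\}}W_{t-k}\Big).
\end{equation}

\medskip\noindent\emph{Step 6: Accumulation of errors.}
Let $\delta_t=\max_U|\Gamma(t,U)-\eta G(t,U)|$. We compare \eqref{Eq:rec} and \eqref{Eq:EPi} with \eqref{Eq:G}. Since $G^+\le2B$, the factors $(1-\Lambda)^{2(s-t)}$ change the terms $\eta G^+$ by $O^*(\eta^2)$. Hence, for an absolute constant $C$,
\[
\delta_t\le N^C(\eta^2+\rho^{N-t})+\sum_{s=t+1}^N\rho^{s-t}\delta_s.
\]
This also holds for $t=N$, because $\Gamma(N,U)$ and $G(N,U)$ are $O^*(1)$. We have $\sum_{s>t}\rho^{s-t}\le1/2$ and $\sum_{s=t+1}^N\rho^{s-t}(2\rho)^{N-s}=(2^{N-t}-1)\rho^{N-t}$. Backward induction therefore gives
\[
\delta_t\le N^C\big(2\eta^2+(2\rho)^{N-t}\big).
\]
For $t\le T$ we have $(2\rho)^{N-t}\le(2\rho)^{9T}\le\rho^{6T}=\eta^2$. Thus $\delta_t\le3N^C\rho^{6T}\le\rho^{5T}/4$.
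\end{proof}

\begin{proof}[Proof of Lemma \ref{Lem:rec}]
We give one arrival sequence that leads to $x$ under every policy. Call a period \emph{busy} if at least $M$ waiting jobs are due in it. No job is served early in a busy period.

In each of the periods $1,\dots,2K$, let one job arrive for every lead time $j\ge2$. Each of the dates $K+1,\dots,2K$ then receives $K-2$ jobs. Such a date is busy unless at least $K-1-M\ge K/2$ of its jobs are served early. At most $2KM$ jobs are served early before period $2K$, so at most $4M$ of these dates are not busy. Since $K$ is large, they include $M+1$ consecutive busy periods.

In the periods after $2K$, continue to give every date before $3K$ one job for each lead time $2,\dots,M+1$. If the $M+1$ periods before such a date are busy, then none of these $M$ jobs is served early, and the date is busy too. By induction, the periods $2K,\dots,3K-1$ are all busy.

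For each $j$, let date $3K+j$ receive one job for each of the lead times $K-1,\dots,K-x_j$. These jobs arrive in periods $2K+1,\dots,3K$, because $x_j\le K-j$. Let there be no other arrivals. None of these jobs is served before period $3K$, so the state in that period is $x$.

The sequence prescribes at most $3K^2$ independent arrival counts. Each is zero or one and has probability at least $\eta^2/2$.
\end{proof}

\section{Computing the Hard Instances}\label{App:alg}

Given $m$, the system in Theorem \ref{Thm:main} is computed as follows.
\begin{enumerate}
\item Build the circuit, the terms and the numbers $\theta_i$ as in the proof of Lemma \ref{Lem:tree}.
\item Compute the integers \eqref{Eq:sizes} and the rationals $P_0,P_1,P_2,\rho$ and $\eta$.
\item Compute the coefficients $\hat f_t$ and $\hat f_{kt}$ and the weights $W_\ell$ as in the proof of Lemma \ref{Lem:weights}.
\item Compute $\PP(\Ov)$, $R$, $\pi_i$ and $b_\ell$ from \eqref{Eq:law} and \eqref{Eq:const}.
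\item Solve \eqref{Eq:omega} by backward substitution, and output $\lambda_L=N^{-2}$ and the rates and costs \eqref{Eq:inst}.
\end{enumerate}
Step 3 works with the coefficients of affine functions and never enumerates the sets $U$. Step 4 needs only finite geometric sums and the series $\sum_i i^r\rho^i$ for $r=0,1,2$, which are rational functions of $\rho$. Step 5 solves a triangular system of order $2N$ with unit diagonal. All numbers are thus rationals of polynomial length, and the computation is exact and takes time polynomial in $m$.

\end{document}
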